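\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[lemma]

\title{Surplus Dimensions Do Not Slow Down Gradient Descent\\ When Half of Them Are Reflected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast gradient descent recovers a low-rank matrix when the factorization has more columns than it needs. For particular small initializations, the tied factorization $WW^\top$ is known to be slow and the untied factorization $UV^\top$ is known to be fast. We determine the order of convergence for almost every initialization, and for every tied factorization $WSW^\top$ with a diagonal sign matrix $S$. Unless the model is wide enough for $W$ to reach full row rank, convergence is linear exactly when half of the surplus columns have the sign $-1$. Otherwise the loss after $t$ steps is asymptotic to a positive constant times $t^{-2}$. The untied factorization converges linearly at every width. As an application, we show that untying loses this advantage when the measurements are symmetric.
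\end{abstract}

\section{Introduction and Main Result}
Low-rank factorizations are trained by gradient descent in many parts of machine learning, including embeddings, matrix sensing and shallow networks. The rank of the target is rarely known, so the factors usually have surplus columns. These columns can change the order of convergence, and we determine when they do.

\medskip
\noindent\textbf{Notation}: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. For a matrix $X$ we write $\|X\|_{\rm op}$, $X^+$, $\row(X)$ and $\col(X)$ for its operator norm, pseudoinverse, row space and column space. `Null' and `almost every' refer to Lebesgue measure. A sequence converges \emph{linearly} if its distance to the limit is $O(\theta^t)$ for some $\theta<1$. The letter $C$ denotes positive constants that do not depend on $t$.

\medskip
We consider two models of width $m\ge1$. Each maps a parameter $w$ to a matrix $\mu(w)$ in a space $\mathcal Z$.
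\begin{itemize}
\item \emph{Tied}: $w=W=[U\ V]$ with $U\in\R^{n\times p}$, $V\in\R^{n\times q}$ and $p+q=m$. The space $\mathcal Z$ consists of the symmetric $n\times n$ matrices, and
$$\mu(w)=WSW^\top=UU^\top-VV^\top,\qquad S=\diag(I_p,-I_q).$$
\item \emph{Untied}: $w=(U,V)\in\R^{n_1\times m}\times\R^{n_2\times m}$, $\mathcal Z=\R^{n_1\times n_2}$, and $\mu(w)=UV^\top$.
\end{itemize}
In the tied model the right factor is the left factor reflected in $q$ coordinates. This model describes quadratic networks with output weights $\pm1$ \citep{sjl} and graph embeddings with an indefinite inner product \citep{rctp}. Given a target $M\in\mathcal Z$ and a linear map $\cA:\mathcal Z\to\R^N$, we run gradient descent with a constant step:
\begin{equation}
L(w)=\tfrac12\|\cA(\mu(w)-M)\|^2,\qquad w_{t+1}=w_t-\eta\nabla L(w_t).\label{eq:gd}
\end{equation}
Three assumptions will be used.

\begin{assum}\label{as:target}
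The target has rank $r\le m$. In the tied model it has $r_+\le p$ positive and $r_-\le q$ negative eigenvalues.
\end{assum}
\noindent This says that the model can represent $M$. We call
$$a=p-r_+\qquad\text{and}\qquad b=q-r_-$$
the numbers of positive and negative \emph{surplus} columns. Most work on overparameterized sensing treats the case $q=0$ \citep{lmz,ss,zkhc}.

\begin{assum}\label{as:inj}
$\cA(Z)\ne0$ for every nonzero $Z\in\mathcal Z$ of rank at most $2m$.
\end{assum}
\noindent In other words, the measurements distinguish between matrices of rank at most $m$. Our analysis of the rate needs nothing more. The next assumption serves only to exclude limits with positive loss.

\begin{assum}\label{as:rip}
There is $\kappa>0$ such that $\|\cA(Z)\|^2>\frac\kappa2\|Z\|^2$ for all nonzero $Z\in\mathcal Z$ of rank at most $2m$, and $\|\cA(Z)\|^2\le\kappa\|Z\|^2$ for all $Z\in\mathcal Z$ of rank at most $2$. In the tied model the upper bound is required only when $\Tr Z=0$.
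\end{assum}
\noindent This holds if $\cA$ has the restricted isometry property \citep{rfp} in the form $(1-\delta)\|Z\|^2\le\|\cA(Z)\|^2\le(1+\delta)\|Z\|^2$ at rank $2m$, with $\delta<1/3$. It also holds for the population loss of a quadratic network on standard Gaussian inputs, where $\|\cA(Z)\|^2=2\|Z\|^2+(\Tr Z)^2$.

The effect of surplus columns has been examined in several papers. For $q=0$, \citet{zkhc} proved a sublinear upper bound, and \citet{mbb} analyzed convergence rates of the gradient flow. For the untied model, linear convergence is known for wide networks with imbalanced layers \citep{mtvm}, and for alternating descent started in the column space of the target \citep{wk}. The closest work is that of \citet{xdd}. They proved an $\Omega(t^{-2})$ lower bound on the loss for $q=0$, called it a curse of symmetry, and proved linear convergence for the untied model. They use small Gaussian initializations, with different scales for the two untied factors, and an isometry constant that depends on the rank and conditioning of the target.

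Two questions remain. Is the untied model fast from a generic initialization? And is tying really the cause of the slowdown? Local geometry, such as the \L{}ojasiewicz exponents computed by \citet{jo}, does not decide them. Degenerate and nondegenerate minimizers coexist, and one has to know which kind gradient descent selects. The theorem below answers both questions.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:target} and \ref{as:inj} hold. For every $R>0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and almost every $w_0$ with $\|w_0\|\le R$, the iterates \eqref{eq:gd} converge to a point $w_\infty$ with the following properties. Under Assumption~\ref{as:rip}, $L(w_\infty)=0$. Whenever $L(w_\infty)=0$:
\begin{enumerate}
\item[(i)] In the tied model with $a=b$ or $\min(a,b)\ge n-r$, the convergence is linear.
\item[(ii)] In every other tied model, $t^2L(w_t)$ and $\sqrt t\,\|w_t-w_\infty\|$ have finite positive limits.
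\item[(iii)] In the untied model, the convergence is linear.
\end{enumerate}
In cases (i) and (ii), $\rank W_\infty=r+\min(a,b,n-r)$, which is the largest rank of any global minimizer.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
\toprule
 & $a=0$ & $a=1$ & $a=2$ & $a=3$ & $a=4$\\
\midrule
$b=0$ & linear & $t^{-2}$ & $t^{-2}$ & $t^{-2}$ & $t^{-2}$\\
$b=1$ & $t^{-2}$ & linear & $t^{-2}$ & $t^{-2}$ & $t^{-2}$\\
$b=2$ & $t^{-2}$ & $t^{-2}$ & linear & $t^{-2}$ & $t^{-2}$\\
$b=3$ & $t^{-2}$ & $t^{-2}$ & $t^{-2}$ & linear & linear\\
$b=4$ & $t^{-2}$ & $t^{-2}$ & $t^{-2}$ & linear & linear\\
\bottomrule
\end{tabular}
\caption{Decay of the loss in the tied model when $n-r=3$.}
\label{tab:rates}
\end{table}

\noindent Table~\ref{tab:rates} displays the result for $n-r=3$. The known slowdown belongs to its first row. One surplus column destroys linear convergence, and a second one of the opposite sign restores it. Thus the slowdown comes from an imbalance of signs.

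Theorem~\ref{th:main} allows initializations of any scale and targets of any conditioning. It is an asymptotic statement: the base of the linear rate depends on $w_0$, and unlike \citet{xdd} we do not give explicit iteration counts.

\section{Proof of Theorem \ref{th:main}}
We proceed in four steps. We first show that the iterates approach a minimizer at least as fast as $t^{-1/2}$. Next we find the degenerate directions at each minimizer. We then show that the error, magnified by $\sqrt t$, performs a second gradient descent on a quartic potential and almost never ends at a strict saddle of it. Finally, we show that this potential has only strict saddles as long as both signs occur among the degenerate directions. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

Since $\mu$ is quadratic, $\mu(w+h)=\mu(w)+J_wh+\mu(h)$, where $J_w$ is the derivative of $\mu$ at $w$. The matrix $J_wh$ has rank at most $2m$. Put $\Delta=\mu(w)-M$ and $E=\cA^*\cA(\Delta)\in\mathcal Z$. Then $\nabla L=2EWS$ in the tied model, $\nabla L=(EV,E^\top U)$ in the untied model, and
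\begin{equation}
\nabla^2L(w)[h,h]=\|\cA(J_wh)\|^2+2\langle E,\mu(h)\rangle.\label{eq:hess}
\end{equation}
Assumption~\ref{as:inj} and compactness give $C^{-1}\|\Delta\|^2\le L(w)\le C\|\Delta\|^2$.

\subsection{Convergence to a minimizer}
We start with boundedness, using an approximate conservation law in the manner of \citet{dhl}.

\begin{lemma}\label{lem:bounded}
For every $R$ there are $\eta_0>0$ and an open ball $\mathcal B$ such that $\eta_0\|\nabla^2L\|_{\rm op}\le\frac12$ on $\mathcal B$ and the following holds for $\eta\le\eta_0$. If $\|w_0\|\le R$, the iterates stay in $\mathcal B$, satisfy
\begin{equation}
L(w_{t+1})\le L(w_t)-\tfrac\eta2\|\nabla L(w_t)\|^2,\label{eq:descent}
\end{equation}
and converge to a critical point in $\mathcal B$. For each $t$, those $w_0$ for which $w_t$ falls in a given null set form a null set.
\end{lemma}
\begin{proof}
Let $\mathcal C(w)=U^\top V$ in the tied model and $\mathcal C(w)=U^\top U-V^\top V$ in the untied model. This is a quadratic map with $\|\mathcal C(w)\|\le\|w\|^2$, and its derivative at $w$ in the direction $\nabla L(w)$ vanishes. Hence
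\begin{equation}
\|\mathcal C(w_{t+1})-\mathcal C(w_t)\|\le\eta^2\|\nabla L(w_t)\|^2.\label{eq:drift}
\end{equation}
The quantity $\|U^\top U\|^2+\|V^\top V\|^2$ equals $\|\mu\|^2+2\|\mathcal C\|^2$ in the tied model and $2\|\mu\|^2+\|\mathcal C\|^2$ in the untied model. So, with $L_R=\max_{\|w\|\le R}L(w)$, the set $\mathcal K=\{L\le L_R,\ \|\mathcal C\|\le R^2+1\}$ is compact.

Let $\mathcal B$ contain all points within distance $1$ of $\mathcal K$. Choose $\eta_0$ so that $2\eta_0L_R\le1$, and so that $\eta_0\|\nabla L\|\le1$ and $\eta_0\|\nabla^2L\|_{\rm op}\le\frac12$ on $\mathcal B$. If $w_0,\dots,w_t\in\mathcal K$, then \eqref{eq:descent} holds up to time $t$, and \eqref{eq:drift} gives $\|\mathcal C(w_{t+1})\|\le R^2+2\eta L_R$. Thus $w_{t+1}\in\mathcal K$.

A bounded gradient descent sequence of an analytic function that satisfies \eqref{eq:descent} converges \citep{ama}, and its limit is critical. The last claim holds because $w\mapsto w-\eta\nabla L(w)$ is bi-Lipschitz on $\mathcal B$.
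\end{proof}

\noindent From now on $\eta\le\eta_0$ is fixed and $\|w_0\|\le R$.

\begin{lemma}\label{lem:landscape}
Under Assumption~\ref{as:rip}, $L(w_\infty)=0$ for almost every $w_0$.
\end{lemma}
\begin{proof}
By the center-stable manifold theorem, each strict saddle in $\mathcal B$ has a neighborhood such that the points whose forward orbits stay in it form a null set \citep[see][]{lee}. Countably many such neighborhoods cover all these saddles. By Lemma~\ref{lem:bounded}, it therefore suffices to show that $\Delta=0$ at every critical point with $\nabla^2L\succeq0$.

At such a point put $Z=\mu(w)$ and $D=-E/\kappa$. We claim that
\begin{equation}
\|Z+D-Z'\|\ge\|D\|\qquad\text{for every $Z'$ in the range of $\mu$}.\label{eq:nearest}
\end{equation}
Taking $Z'=M$ gives $\|\Delta\|^2\ge-2\langle D,\Delta\rangle=\frac2\kappa\|\cA(\Delta)\|^2$, and so $\Delta=0$.

In the tied model, criticality means $DW=0$. Let $e$ be a unit eigenvector of $D$ with eigenvalue $\lambda>0$, so that $W^\top e=0$. For $\omega\in\R^m$ take $h=e\omega^\top S$. Then $J_wh=e(W\omega)^\top+(W\omega)e^\top$ is traceless, has rank at most $2$, and has squared norm $2\|W\omega\|^2$. Also $\mu(h)=(\omega^\top S\omega)ee^\top$. Hence \eqref{eq:hess} yields $W^\top W\succeq\lambda S$. Now count the positive eigenvalues of
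$$\begin{bmatrix}\lambda I_n&W\\W^\top&S\end{bmatrix}$$
through its two Schur complements. Since $S-W^\top W/\lambda\preceq0$, there are $n$ of them. Their number is also $p$ plus the number of positive eigenvalues of $\lambda I-Z$. So $Z$ has $p$ eigenvalues that are at least $\lambda$. In the same way, if $D$ has an eigenvalue $-\lambda<0$, then $Z$ has $q$ eigenvalues that are at most $-\lambda$.

As $DZ=0$, it follows that $Z$ is obtained from $Z+D$ by keeping up to $p$ of the largest positive eigenvalues and up to $q$ of the most negative ones. Every $Z'$ in the range of $\mu$ has at most $p$ positive and $q$ negative eigenvalues, so \eqref{eq:nearest} follows from the Hoffman--Wielandt inequality.

In the untied model, $DV=0$ and $D^\top U=0$. Suppose $\lambda=\|D\|_{\rm op}>0$, with left and right singular vectors $e,e'$. The direction $h=(e\omega'^\top,e'\omega^\top)$ gives $\|U\omega\|^2+\|V\omega'\|^2\ge2\lambda\,\omega^\top\omega'$. This is the inequality $W^\top W\succeq\lambda S$ for $W=\diag(U,V)$ and $S=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. The same count shows that $Z$ has $m$ singular values that are at least $\lambda$. Since $Z^\top D=0$ and $DZ^\top=0$, the Eckart--Young theorem gives \eqref{eq:nearest}.
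\end{proof}
\begin{remark}
For the untied model, the passage through \eqref{eq:nearest} is due to \citet{hlb}. The count of eigenvalues extends it to arbitrary signs.
\end{remark}

\begin{lemma}\label{lem:upper}
If $L(w_\infty)=0$, then $\|w_t-w_\infty\|=O(t^{-1/2})$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
L(w)^{3/4}\le C\|\nabla L(w)\|\label{eq:loj}
\end{equation}
for $w\in\mathcal B$ with $\varepsilon=\|\Delta\|>0$ small. Write $\mu(w)=X_1X_2^\top$, where $(X_1,X_2)$ is $(W,WS)$ or $(U,V)$. Fix a small $\tau>0$, and let $P_i$ project onto the eigenvectors of $X_iX_i^\top$ with eigenvalues below $\tau\varepsilon$. Then
$$\|\nabla L\|^2\ge\|E^\top X_1\|^2+\|EX_2\|^2\ge\tau\varepsilon\,\|E-P_1EP_2\|^2 .$$
We have $\|P_iX_i\|_{\rm op}\le\sqrt{\tau\varepsilon}$. Thus $\|P_1\mu(w)P_2\|\le C\tau\varepsilon$, and both $\|P_1M\|$ and $\|MP_2\|$ are at most $C(\sqrt{\tau\varepsilon}+\varepsilon)$. Since $P_1MP_2=(P_1M)M^+(MP_2)$, we get $\|P_1\Delta P_2\|\le C(\tau\varepsilon+\varepsilon^2)$, with $C$ independent of $\tau$. Therefore
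$$2L=\langle E-P_1EP_2,\Delta\rangle+\langle E,P_1\Delta P_2\rangle\le\sqrt{\varepsilon/\tau}\,\|\nabla L\|+C(\tau+\varepsilon)\varepsilon^2 .$$
For small $\tau$ and $\varepsilon$ the last term is at most $L$. As $\varepsilon\le C\sqrt L$, this proves \eqref{eq:loj}.

Write $L_t=L(w_t)$. We may assume $L_t>0$ for all $t$, since otherwise the iterates are eventually constant. For large $t$, \eqref{eq:descent} and \eqref{eq:loj} give $L_{t+1}\le L_t-L_t^{3/2}/C$, so $L_t=O(t^{-2})$. They also give
$$L_t^{1/4}-L_{t+1}^{1/4}\ge\tfrac14L_t^{-3/4}(L_t-L_{t+1})\ge\|w_{t+1}-w_t\|/C .$$
Summing from $t$ to infinity completes the proof.
\end{proof}

\subsection{Degenerate directions at a minimizer}
At a point $x$ with $L(x)=0$, formula \eqref{eq:hess} and Assumption~\ref{as:inj} give $\ker\nabla^2L(x)=\ker J_x$. Part of this kernel comes from symmetries. The next lemma identifies the rest.

\begin{lemma}\label{lem:strata}
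The set $\{L=0\}$ is a finite union of orbits of a Lie group, and $\nabla^2L$ has constant rank on each orbit. Let $T_x$ be the tangent space to the orbit at $x$, and let $K_x$ be the orthogonal complement of $T_x$ in $\ker J_x$.
\begin{enumerate}
\item[(a)] In the tied model, the orbits are given by $\rank W=r+d$ for $0\le d\le\min(a,b,n-r)$. The space $K_x$ is isometric to the space of tuples $(y_1,\dots,y_{a+b-2d})$ with $y_j\in\col(W)^\perp$, and on it
$$\mu(h)=\textstyle\sum_j\sigma_jy_jy_j^\top .$$
Here $a-d$ of the numbers $\sigma_j$ lie in $(0,1]$, and $b-d$ of them lie in $[-1,0)$.
\item[(b)] In the untied model, $K_x$ is isometric to a space of tuples of pairs $(y_j,y_j')\in\col(U)^\perp\times\col(V)^\perp$, and on it $\mu(h)=\sum_j\sigma_jy_jy_j'^\top$ with all $\sigma_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
After orthogonal changes of basis, $M=\diag(M_1,0)$ with $M_1$ invertible of size $r$. We split each factor into its first $r$ rows (subscript $1$) and the remaining rows (subscript $0$).

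(a) Equip $\R^m$ with the bilinear form $S$. The rows of $W_1$ have Gram matrix $M_1$, so the $S$-orthogonal complement of $\row(W_1)$ has signature $(a,b)$. The equation $WSW^\top=M$ further says that $\cI=\row(W_0)$ lies in this complement and that $S$ vanishes on $\cI$. So $d=\dim\cI$ ranges over $0,\dots,\min(a,b,n-r)$, and $\rank W=r+d$.

Consider the maps $W\mapsto\diag(I_r,X)\,WO$ with $X$ invertible and $OSO^\top=S$. Using $X$, we can make the first $d$ rows of $W_0$ independent and the others zero. Witt's extension theorem then shows that minimizers with the same $d$ lie in one orbit. Its tangent space is
$$T_x=\{\diag(0,X)\,W+W\Omega:\ X\text{ arbitrary},\ \Omega S\text{ antisymmetric}\}.$$
The $S$-orthogonal complement of $\row(W)$ has radical $\cI$. Write it as a Euclidean orthogonal sum $\cI\oplus F$. Then $S$ is nondegenerate on $F$, with signature $(a-d,b-d)$. Let $K$ consist of the matrices with columns in $\col(W)^\perp$ and rows in $F$. Clearly $K\subseteq\ker J_x$ and $K\perp T_x$. We check that $\ker J_x\subseteq T_x+K$.

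First suppose that $h\in\ker J_x$ has its columns in $\col(W)$. Put $Y=hS$. Then $WY^\top$ is antisymmetric, and so is
$$\Xi=W^+Y-Y^\top W^{+\top}+W^+WY^\top W^{+\top}.$$
Since $W\Xi=Y$, we have $h=W\Xi S\in T_x$.

Next suppose that $h$ has its rows in $\cI$. Its last $n-r$ rows form a matrix $\diag(0,X)W$. Its first $r$ rows form a matrix in $\ker J_x$ with columns in $\col(M)\subseteq\col(W)$. Again $h\in T_x$.

For a general $h\in\ker J_x$, let $P$ project onto $\col(W)$. Multiplying $J_xh=0$ by $I-P$ on the left gives $(I-P)hSW^\top=0$. So $(I-P)h$ has its rows in $\cI\oplus F$ and lies in $T_x+K$. The remainder $Ph$ is then in $\ker J_x$, and hence in $T_x$.

Thus $K_x=K$. Choose an orthonormal basis $(f_j)$ of $F$ with $f_i^\top Sf_j=\sigma_j\delta_{ij}$, and write $h=\sum_jy_jf_j^\top$. This gives the stated form of $\mu(h)$.

(b) Let $\cI=\row(U_0)=\row(U)\cap\row(V)^\perp$ and $\cI'=\row(V_0)=\row(V)\cap\row(U)^\perp$. Write $\row(V)^\perp=\cI\oplus F$ and $\row(U)^\perp=\cI'\oplus F'$, with orthogonal sums. The group acts by
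$$(U,V)\mapsto\big(\diag(I_r,X)\,UO,\ \diag(I_r,X')\,VO^{-\top}\big),\qquad X,X',O\text{ invertible}.$$
Form a basis of $\R^m$ from the rows of $U_1$ and from bases of $\cI$, of $F$, and of a complement of $\row(V)^\perp$ in $\row(V_1)^\perp$. In this basis, suitable $X$ and $X'$ bring $(U,V)$ to a form that depends only on $\dim\cI$ and $\dim\cI'$. So there are finitely many orbits, and
$$T_x=\{(\diag(0,X)\,U+U\Omega,\ \diag(0,X')\,V-V\Omega^\top)\}.$$
Let $K$ consist of the pairs $(k,k')$ with columns in $\col(U)^\perp,\col(V)^\perp$ and rows in $F,F'$, respectively. Then $K\subseteq\ker J_x$ and $K\perp T_x$. If $(k,k')\in\ker J_x$ has columns in $\col(U),\col(V)$, it equals $(U\Omega,-V\Omega^\top)$ for
$$\Omega=U^+k-k'^\top V^{+\top}+U^+Uk'^\top V^{+\top}.$$
The other two steps of (a) apply to each factor separately and give $K_x=K$.

A vector of $F$ that is orthogonal to $F'$ is orthogonal to all of $\row(U)^\perp$. It therefore lies in $\cI$, and so it is zero. The same holds with $F$ and $F'$ exchanged. The singular value decomposition now gives orthonormal bases with $f_i^\top f_j'=\sigma_j\delta_{ij}$ and $\sigma_j>0$, and we write $h=(\sum_jy_jf_j^\top,\sum_jy_j'f_j'^\top)$.

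In both models $\dim T_x$ and $\dim K_x$ are constant on each orbit, and so is the rank of the Hessian.
\end{proof}

\subsection{The magnified error as a second gradient descent}
Along $K_x$ the loss vanishes to fourth order. For $h\in K_x$ define
\begin{equation}
Q_x(h)=\min_{k}\tfrac12\|\cA(J_xk+\mu(h))\|^2=\tfrac12\|\Pi_x\cA(\mu(h))\|^2,\qquad
\Psi_x(h)=\eta\,Q_x(h)-\tfrac14\|h\|^2,\label{eq:psi}
\end{equation}
where $\Pi_x$ projects onto the orthogonal complement of the range of $\cA J_x$. The function $Q_x$ is a homogeneous quartic.

\begin{lemma}\label{lem:blowup}
Suppose that $w_t\to x$ with $L(x)=0$.
\begin{enumerate}
\item[(a)] If $K_x=\{0\}$, the convergence is linear.
\item[(b)] The sequence $\sqrt t\,(w_t-x)$ converges to a critical point $h\in K_x$ of $\Psi_x$, and $t^2L(w_t)\to Q_x(h)=\|h\|^2/(8\eta)$.
\item[(c)] The initial points $w_0$ for which $h$ is a strict saddle of $\Psi_x$ form a null set.
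\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Coordinates.} Each orbit is a countable union of embedded submanifolds. So we may work in a single smooth chart $u\mapsto x(u)\in\mathcal B$ of an orbit. Since the Hessian has constant rank, we can choose linear isometries $A(u)$ onto $K_{x(u)}$ and $B(u)$ onto $(\ker J_{x(u)})^\perp$ that depend smoothly on $u$. Write $Q_u$ and $\Psi_u$ for $Q_{x(u)}\circ A(u)$ and $\Psi_{x(u)}\circ A(u)$.

Let $\varphi(u,y)$ be the unique $k\in(\ker J_{x(u)})^\perp$ that attains the minimum in \eqref{eq:psi} for $h=A(u)y$. It is smooth in $u$ and quadratic in $y$. Then
$$w=\Theta(u,y,v)=x(u)+A(u)y+\varphi(u,y)+B(u)v$$
defines local coordinates $\xi=(u,y,v)$ near $y=0$, $v=0$.

Let $O_j$ denote any finite sum of smooth functions of $\xi$ multiplied by monomials in $(y,v)$ of weight at least $j$. Here the entries of $y$ have weight $1$ and those of $v$ have weight $2$. Expanding the quadratic map $\mu$ gives
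$$\cA(\mu(w)-M)=\cA(J_{x(u)}Bv)+\Pi_{x(u)}\cA(\mu(Ay))+O_3 .$$
The first two terms are orthogonal and are $O_2$. Hence
\begin{equation}
\widetilde L:=L\circ\Theta=\tfrac12v^\top H(u)v+Q_u(y)+O_5,\label{eq:normal}
\end{equation}
where $H=B^\top\nabla^2L\,B$ satisfies $0\prec\eta H\preceq\frac12I$.

In these coordinates a gradient step is $\xi'=\xi-\eta\,\Gamma(\xi)\nabla\widetilde L(\xi)$, where
$$\Gamma(\xi)=\Big(\int_0^1D(\Theta^{-1})\big(w-\tau\eta\nabla L(w)\big)\,d\tau\Big)\,D\Theta(\xi)^{-\top}.$$
At $(u,0,0)$ the gradient vanishes and the three blocks of $D\Theta$ have orthogonal ranges. Therefore $\Gamma=\diag(\gamma(u),I,I)+O_1$ for some smooth matrix $\gamma(u)$. By \eqref{eq:normal}, $\nabla_u\widetilde L=O_4$, $\nabla_y\widetilde L=\nabla Q_u(y)+O_4$ and $\nabla_v\widetilde L=Hv+O_3$. We obtain
\begin{equation}
\begin{aligned}
u'&=u+O_1v+O_4,\\
y'&=y-\eta\nabla Q_u(y)+O_1v+O_4,\\
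v'&=(I-\eta H(u))v+O_3 .
\end{aligned}\label{eq:step}
\end{equation}

\emph{Proof of (a).} We have $\|O_3\|\le C(\|y\|^3+\|y\|\|v\|+\|v\|^2)$. So for some $\theta<1$ and all large $t$,
\begin{equation}
\|v_{t+1}\|\le\theta\|v_t\|+C\|y_t\|^3.\label{eq:fast}
\end{equation}
If $K_x=\{0\}$, there is no variable $y$. Then $v_t$ and the increments of $u_t$ decay geometrically.

\emph{Magnification.} In general, Lemma~\ref{lem:upper} gives $y_t=O(t^{-1/2})$, and then \eqref{eq:fast} gives $v_t=O(t^{-3/2})$. At time $t$ we use the variables
$$\zeta=(u,z,s),\qquad z=t^{1/2}y,\qquad s=t^{5/4}v .$$
Along our trajectory $z_t$ is bounded and $s_t\to0$. On any compact set of values of $\zeta$, a term $O_j$ is $O(t^{-j/2})$ and a term $O_1v$ is $O(t^{-7/4})$. The same bounds hold for their first derivatives in $\zeta$. Thus \eqref{eq:step} becomes
\begin{equation}
\begin{aligned}
u'&=u+O(t^{-7/4}),\\
z'&=z-\tfrac1t\nabla\Psi_u(z)+O(t^{-5/4}),\\
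s'&=(I-\eta H(u))s+O(t^{-1/4}),
\end{aligned}\label{eq:rescaled}
\end{equation}
where all remainders are bounded in the $C^1$ norm. The term $-\frac14\|z\|^2$ of $\Psi_u$ comes from the factor $\sqrt{1+1/t}$.

\emph{Proof of (b).} By \eqref{eq:rescaled}, $u_t-u_\infty=O(t^{-3/4})$. So along the trajectory we may replace $\Psi_u$ by the polynomial $\Psi=\Psi_{u_\infty}$ in the second line. Taylor's formula gives
$$\Psi(z_{t+1})\le\Psi(z_t)-\tfrac1{2t}\|\nabla\Psi(z_t)\|^2+Ct^{-3/2}.$$
Put $g_t=\|\nabla\Psi(z_t)\|+t^{-1/4}$ and $e_t=\Psi(z_t)+C_1t^{-1/2}$, with $C_1$ large. Then $e_t-e_{t+1}\ge g_t^2/(4t)$ for large $t$, and $e_t$ decreases strictly to $e_\infty=\lim\Psi(z_t)$.

The \L{}ojasiewicz gradient inequality provides $\vartheta\in[\frac12,1)$ such that $|\Psi(z)-e_\infty|^\vartheta\le C\|\nabla\Psi(z)\|$ for all $z$ in a given bounded set with $\Psi(z)$ close to $e_\infty$. Hence $(e_t-e_\infty)^\vartheta\le Cg_t$. By concavity,
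$$(e_t-e_\infty)^{1-\vartheta}-(e_{t+1}-e_\infty)^{1-\vartheta}\ge\frac{g_t}{Ct}.$$
So $\sum_tg_t/t<\infty$. Since $\|z_{t+1}-z_t\|\le Cg_t/t$, the sequence $z_t$ has a limit $z_\infty$. It is a critical point of $\Psi$, because $\sum_t1/t$ diverges.

The definition of $\Theta$ now gives $\sqrt t\,(w_t-x)\to h=A(u_\infty)z_\infty$, and \eqref{eq:normal} gives $t^2L(w_t)\to Q_x(h)$. Euler's identity at the critical point reads $4\eta Q_x(h)=\frac12\|h\|^2$.

\emph{Proof of (c).} Fix any $\zeta^*=(u^*,z^*,0)$ for which $\Lambda=-\nabla^2\Psi_{u^*}(z^*)$ has largest eigenvalue $\lambda>0$. Let $P$ project onto the corresponding eigenspace. Choose $\lambda'\in[0,\lambda)$ that bounds the other eigenvalues from above.

Given a small $\varepsilon>0$, choose a small open ball $\mathcal U$ around $\zeta^*$ on which $\|\nabla^2\Psi_u(z)+\Lambda\|_{\rm op}\le\varepsilon$. For two points of $\mathcal U$ with difference $(\delta u,\delta z,\delta s)$, put
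$$\alpha=\|P\delta z\|,\qquad\beta=\max\big\{\|(I-P)\delta z\|,\ \|\delta u\|/\varepsilon,\ \|\delta s\|\big\}.$$
Suppose that $\beta\le\alpha$ and that $t\ge t_0(\varepsilon)$ is large. Apply the mean value theorem to \eqref{eq:rescaled}. With constants $C\ge1$ and $\theta<1$ independent of $\varepsilon$, we get
$$\|\delta z'-(I+\Lambda/t)\delta z\|\le\frac{C\varepsilon\alpha}t,\qquad
\frac{\|\delta u'\|}{\varepsilon}\le\Big(1+\frac\varepsilon t\Big)\alpha,\qquad
\|\delta s'\|\le(\theta+C\varepsilon)\alpha .$$
Fix $\varepsilon$ with $\theta+C\varepsilon\le1$ and $2C\varepsilon<\lambda-\lambda'$. For large $t$ we have $I+\Lambda/t\succeq0$, and so
$$\alpha'\ge\Big(1+\frac{\lambda-C\varepsilon}t\Big)\alpha,\qquad
\beta'\le\Big(1+\frac{\lambda'+C\varepsilon}t\Big)\alpha\le\alpha'.$$
Thus the inequality $\beta\le\alpha$ persists while both orbits stay in $\mathcal U$. If the points are distinct, then $\alpha>0$, and staying forever would force $\alpha\to\infty$. This is impossible because $\mathcal U$ is bounded.

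Now fix $t_1\ge t_0$, and consider the points at time $t_1$ whose orbits stay in $\mathcal U$ forever. Any two of them satisfy $\alpha\le\beta$. On this set $Pz$ is therefore a Lipschitz function of the other coordinates, and the set is null. The corresponding values of $w_{t_1}$ form a null set, and by Lemma~\ref{lem:bounded} so do the corresponding values of $w_0$.

Countably many balls $\mathcal U$ cover all such points $\zeta^*$. If $h$ is a strict saddle, then $\zeta_t$ converges to one of these points by (b), and so it eventually stays in one of the balls. A countable union over charts, balls and times $t_1$ finishes the proof.
\end{proof}
\begin{remark}
Limiting directions at degenerate critical points are a classical subject for gradient flows \citep{as,kmp}. The set $\{v=0\}$ plays the role of the `ravine' of \citet{ddj}. The proof of (c) is a cone argument from stable manifold theory, and saddle avoidance with steps of order $1/t$ was studied by \citet{ppw}. Here we apply it after magnification, at a global minimum where $L$ itself has no negative curvature.
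\end{remark}

\subsection{Opposite signs create a saddle}
\begin{lemma}\label{lem:saddle}
Let $L(x)=0$. Suppose that the model is tied and $d<\min(a,b,n-r)$, or that it is untied and $K_x\ne\{0\}$. Then every critical point of $\Psi_x$ is a strict saddle.
\end{lemma}
\begin{proof}
In both cases $K_x\ne\{0\}$, and $\nabla^2\Psi_x(0)=-\frac12I$. So let $h\ne0$ be a critical point, and put $G=\cA^*\Pi_x\cA(\mu(h))$. For every $k\in K_x$,
\begin{gather}
\eta\langle G,J_hk\rangle=\tfrac12\langle h,k\rangle,\label{eq:crit}\\
\nabla^2\Psi_x(h)[k,k]=\eta\|\Pi_x\cA(J_hk)\|^2+2\eta\langle G,\mu(k)\rangle-\tfrac12\|k\|^2.\notag
\end{gather}
It suffices to find $k\in K_x$ with $J_hk=0$ and $\langle G,\mu(k)\rangle<0$. We use the coordinates of Lemma~\ref{lem:strata}.

In the tied model, apply \eqref{eq:crit} to the tuple that has $y_j$ in position $j$ and zeros elsewhere. This gives $y_j^\top Gy_j=\|y_j\|^2/(4\eta\sigma_j)$. Both signs occur among the $\sigma_j$, so there are $i,j$ with $\sigma_i\sigma_j<0$ and $y_i\ne0$. Let $k$ have $\sigma_jy_j$ in position $i$, $-\sigma_iy_i$ in position $j$, and zeros elsewhere. Then $J_hk=0$, and
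$$\langle G,\mu(k)\rangle=\sigma_i\sigma_j^2\,y_j^\top Gy_j+\sigma_j\sigma_i^2\,y_i^\top Gy_i
=\frac{\sigma_i\sigma_j}{4\eta}\big(\|y_i\|^2+\|y_j\|^2\big)<0 .$$

In the untied model, \eqref{eq:crit} similarly gives $2\eta\sigma_j\,y_j^\top Gy_j'=\|y_j\|^2=\|y_j'\|^2$. Choose $j$ with $y_j\ne0$, and let $k$ have $(y_j,-y_j')$ in position $j$ and zeros elsewhere. Then $J_hk=0$ and $\langle G,\mu(k)\rangle=-\|y_j\|^2/(2\eta)<0$.
\end{proof}

We can now finish the proof of Theorem~\ref{th:main}. Lemmas~\ref{lem:bounded} and~\ref{lem:landscape} give its first two assertions. Discard the null set of Lemma~\ref{lem:blowup}(c), and suppose that $x=w_\infty$ has zero loss. Then the limit $h$ of Lemma~\ref{lem:blowup}(b) is a critical point of $\Psi_x$ that is not a strict saddle.

In the untied model, Lemma~\ref{lem:saddle} forces $K_x=\{0\}$, and Lemma~\ref{lem:blowup}(a) gives (iii).

In the tied model, Lemma~\ref{lem:saddle} forces $d=\min(a,b,n-r)$, which is the claim about the rank. By Lemma~\ref{lem:strata},
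$$\dim K_x=(n-r-d)(a+b-2d).$$
This vanishes exactly when $\min(a,b)\ge n-r$ or $a=b$, and then Lemma~\ref{lem:blowup}(a) gives (i). Otherwise $0$ is a strict saddle of $\Psi_x$. Hence $h\ne0$, and Lemma~\ref{lem:blowup}(b) gives (ii). \qed

\begin{remark}
In the tied model, the direction $k$ is an infinitesimal hyperbolic rotation that mixes a positive column with a negative one. Informally, two surplus columns of opposite signs cancel each other while staying away from zero, and this happens at a linear rate. A surplus column without a partner has to shrink to zero, where its gradient is cubic.
\end{remark}

\section{Exact constants for matrix factorization}
When the whole target is observed, the limit in Theorem~\ref{th:main}(ii) can be computed.

\begin{corollary}
Let $\|\cA(Z)\|=\|Z\|$ for all $Z$, and consider case (ii) of Theorem~\ref{th:main}. Put $\nu=\min\{|a-b|,\ n-r-\min(a,b)\}$, and order the numbers of Lemma~\ref{lem:strata} at $w_\infty$ so that $|\sigma_1|\le|\sigma_2|\le\cdots$. Then, for almost every $w_0$,
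$$\lim_{t\to\infty}t^2L(w_t)=\frac1{32\eta^2}\sum_{j=1}^{\nu}\frac1{\sigma_j^2}\ \ge\ \frac{\nu}{32\eta^2}.$$
For $q=0$ the limit equals $(\min(m,n)-r)/(32\eta^2)$.
\end{corollary}
\begin{proof}
For $h\in K_x$, the rows and columns of $\mu(h)$ are orthogonal to $\col(W)$. So $\mu(h)$ is orthogonal to the range of $J_x$, and $Q_x(h)=\frac12\|\mu(h)\|^2$. All $\sigma_j$ have the same sign. Let $Y$ be the $(n-r-d)\times|a-b|$ matrix with columns $|\sigma_j|^{1/2}y_j$, written in an orthonormal basis of $\col(W)^\perp$. With $\Sigma=\diag\big(1/(4\eta|\sigma_j|)\big)$ we have
$$Q_x(h)=\tfrac12\|Y^\top Y\|^2,\qquad\Psi_x(h)=\tfrac\eta2\|Y^\top Y-\Sigma\|^2+\text{const}.$$
Thus $\Psi_x$ is itself a tied factorization loss, with factor $Y^\top$ and $S=I$. The limit $h$ is a critical point with positive semidefinite Hessian. The proof of \eqref{eq:nearest} did not use Assumption~\ref{as:target}, and with $\kappa=1$ it shows that $Y^\top Y$ is a best approximation of $\Sigma$ of this form. So $Y^\top Y$ retains the $\nu$ largest eigenvalues of $\Sigma$, which gives the formula. If $q=0$, then all $\sigma_j$ equal $1$.
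\end{proof}

\noindent For $q=0$ the constant depends neither on the nonzero eigenvalues of the target nor on the initialization. Starting closer to the origin therefore does not improve the asymptotic loss.

The simplest case can be checked by hand. For $n=m=p=1$ and $M=0$, the iteration is $w_{t+1}=w_t-2\eta w_t^3$. Then $w_{t+1}^{-2}-w_t^{-2}\to4\eta$, and $t^2L(w_t)=\frac12t^2w_t^4\to1/(32\eta^2)$.

\section{Untying weights under symmetric measurements}
\citet{xdd} suggest fitting a positive semidefinite target with the untied model in order to gain linear convergence. Theorem~\ref{th:main}(iii) confirms this for almost every initialization, provided that the measurements also see the antisymmetric part of $UV^\top$. Often they do not. A quadratic network, for instance, observes only the values $x^\top UV^\top x$. The loss then has the form
\begin{equation}
\tfrac12\big\|\cA\big(\tfrac12(UV^\top+VU^\top)-M\big)\big\|^2,\qquad U,V\in\R^{n\times p},\label{eq:sym}
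\end{equation}
where $M$ is symmetric and $\cA$ acts on symmetric matrices.

\begin{corollary}
Let $r_+,r_-\le p$, and let $\cA$ satisfy Assumption~\ref{as:rip} for the tied model with $m=2p$. For step sizes and initializations as in Theorem~\ref{th:main}, gradient descent on \eqref{eq:sym} converges to zero loss. The convergence is linear if $r_+=r_-$ or $p\ge n-\min(r_+,r_-)$. Otherwise the loss is asymptotic to a positive constant times $t^{-2}$.
\end{corollary}
\begin{proof}
The map $(U,V)\mapsto W=\frac1{\sqrt2}[\,U+V\quad U-V\,]$ is a linear isometry, so it commutes with gradient descent. For $S=\diag(I_p,-I_p)$ we have $WSW^\top=UV^\top+VU^\top$. Hence \eqref{eq:sym} is the tied loss with measurement map $\cA/2$, target $2M$, $a=p-r_+$ and $b=p-r_-$. Now apply Theorem~\ref{th:main}.
\end{proof}

\noindent For a nonzero positive semidefinite target and $p<n$, untying is therefore slow even when $p=r$, although the model $WW^\top$ with $r$ columns converges linearly. Under symmetric measurements, untying reflects half of \emph{all} columns. Linear convergence asks for half of the \emph{surplus} columns, that is, for $p-q=r_+-r_-$. A quadratic network whose output signs satisfy this equation learns the target at a linear rate on the Gaussian population loss, however many pairs of neurons are added.

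\section{Conclusion}
In noiseless matrix sensing, the order of convergence of gradient descent is determined by a count of signs and dimensions. The reason is that saddle avoidance operates a second time, at distance $t^{-1/2}$ from the set of minimizers, and there it decides which minimizers can be reached. Two questions are left open: how the base of the linear rate is distributed under a Gaussian initialization of arbitrary scale, and whether a similar count governs factorizations with three or more factors.

\end{document}
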